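\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}

\begin{document}
\title{Accuracy Versus Communication in Distributed Connectivity Estimation of Asymmetric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how many communication rounds are needed to estimate the generalized algebraic connectivity of a strongly connected directed network with $n$ nodes, polynomially bounded integer weights and messages of $O(\log n)$ bits. Let $\Delta$ be the largest weighted in-degree, and let $\epsilon$ lie between $(\log n)/n$ and a small constant. It is proved that every randomized algorithm with additive error $\epsilon\Delta$, or with relative error $\epsilon$, needs $\Omega(n/(\epsilon\log n))$ rounds in the worst case. At accuracy $1/n$, flooding the whole weight matrix in $O(n^2)$ rounds is therefore optimal up to logarithmic factors. When messages may cross each link in both directions, a randomized algorithm is given whose $\tilde O(n/\epsilon)$ rounds match the lower bound for additive error. It also attains relative error $\epsilon$ in $\tilde O(n^{3/2}/\sqrt{\epsilon})$ rounds if the connectivity is at least $n^{-O(1)}$. Under these two conditions, relative error $n^{-a}$ can be reached in $n^{2-\Omega(1)}$ rounds if and only if $a<1$.
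\end{abstract}

\section{Introduction}
The speed at which the nodes of a network reach agreement is governed by the spectrum of its Laplacian matrix. For a symmetric network, the relevant quantity is the algebraic connectivity \cite{Fiedler}. For an asymmetric one, it is the smallest real part of a nonzero Laplacian eigenvalue, known as the \emph{generalized algebraic connectivity} (GAC) \cite{Asadi16,Asadi20}. A network without a fusion center has to estimate this number by itself, over links of limited bandwidth.

The symmetric case is well served by the power method \cite{Kempe}. In the CONGEST model \cite{Peleg}, where a message has $O(\log n)$ bits, the second eigenvalue of the normalized Laplacian can be found to fixed additive accuracy in $O(\log^2 n)$ rounds \cite{Maus}. For directed graphs, a finite-time method with real-valued messages is given in \cite{Charalambous}, and a Krylov method with messages of linear length in \cite{Asadi20}. The starting point of the present work is the generalized power iteration of Asadi \emph{et al.} \cite{GPI}. It exchanges a fixed number of scalars per message and is put forward as a scalable method in the CONGEST model. Its analysis is asymptotic, and in simulations on random networks its round count hardly grows with $n$. This leaves open how the cost of estimating the GAC must scale with the size of the network and the accuracy.

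This question is answered here for additive error, up to logarithmic factors, and the accuracy at which relative error becomes quadratically expensive is located. Consider strongly connected networks with polynomially bounded integer weights, largest weighted in-degree $\Delta$ and GAC $\gamma$, and let $(\log n)/n\le\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$.
\begin{enumerate}[1)]
\item Error $\epsilon\Delta$, or error $\epsilon\gamma$, requires $\Omega(n/(\epsilon\log n))$ rounds in the worst case, even with randomization, and whether or not messages may travel against the direction of an edge (Theorem~\ref{th:lower}). This is the main result. It reaches $\Omega(n^2/\log^2 n)$ when only about $\log_2 n$ binary digits of the GAC are requested.
\item If messages may travel in both directions, a randomized algorithm attains error $\epsilon\Delta$ in $\tilde O(n/\epsilon)$ rounds. If also $\gamma\ge n^{-O(1)}$, it attains error $\epsilon\gamma$ in $\tilde O(n^{3/2}/\sqrt\epsilon)$ rounds (Theorem~\ref{th:upper}). No eigenvalue has to be simple and no eigenvector has to be known.
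\end{enumerate}
We know of no published superlinear CONGEST lower bound for estimating an eigenvalue, and of no published subquadratic bound for estimating the GAC to relative accuracy in this generality.

Near-quadratic lower bounds for combinatorial problems such as vertex cover were obtained in \cite{CKP} by encoding set disjointness across a small cut. The same simulation argument is used here, but the source of hardness is different. The spectrum of an asymmetric matrix can be extremely sensitive to its entries, and a narrow cut need not force a small GAC \cite{Mehta}. This is exploited to make the GAC measure a polynomial $XY+U+V$, where one side of a cut holds $X,U$ and the other holds $Y,V$. About $1/\epsilon^2$ instances of an arithmetic problem, each costing about $\epsilon n$ bits, are packed into this polynomial at different frequencies and orders of magnitude. The instances interfere through huge cross terms. The main observation is that these terms form a triangular pattern, so that they can be cancelled by secret shares which are of no help to the two sides. The argument builds on the direct sum method of \cite{BJKS,BBCR} and on the link between discrepancy and information in \cite{BW}. The arithmetic problem is a relative of the one in \cite{HHL}.

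Section~\ref{sec:pre} collects notation and known tools, and Section~\ref{sec:prob} states the problem. A centralized subdivision algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:conv}. Its distributed implementation and round complexity are the subjects of Sections~\ref{sec:dist} and~\ref{sec:rounds}. The lower bound is proved in Section~\ref{sec:lower}, which does not depend on the algorithm. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Symbols and Notation}
Write $\mathbb N_n=\{1,\dots,n\}$, $\mathbb Z_P=\mathbb Z/P\mathbb Z$, $t_+=\max\{t,0\}$ and $\chi(t)=e^{2\pi\ii t}$. The symbol $\log$ is the natural logarithm, and $\tilde O$, $\tilde\Theta$ hide powers of $\log n$. A \emph{word} consists of $O(\log n)$ bits. An event holds \emph{with high probability} if its failure probability can be made smaller than any fixed power of $1/n$. Throughout, $n$ is sufficiently large.

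\subsection{Graph Theory}
A network is a weighted digraph on $\V=\mathbb N_n$ with weight matrix $\m W=[w_{ij}]$, where $w_{ii}=0$, and $w_{ij}>0$ exactly when there is an edge from $j$ to $i$. A \emph{link} is an unordered pair of nodes joined by an edge in at least one direction. The Laplacian is $\m L=\mathrm{diag}(\m W\m 1)-\m W$, and $\Delta=\max_i\sum_jw_{ij}$. If the digraph is strongly connected, then zero is a simple eigenvalue of $\m L$ with a positive left eigenvector $\m w_1$.

\begin{definition}[\cite{Asadi16}]
The GAC of a strongly connected network is the minimum $\gamma$ of $\Re\lambda$ over the nonzero eigenvalues $\lambda$ of $\m L$.
\end{definition}

By Gershgorin's theorem every eigenvalue satisfies $|\lambda-\Delta|\le\Delta$. Hence
\begin{equation}\label{eq:gersh}
0<\gamma\le2\Delta,\qquad(\Im\lambda)^2\le2\Delta\,\Re\lambda .
\end{equation}

\subsection{Known Results}
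The following facts are used for the upper bounds only.
\begin{enumerate}[(F1)]
\item A matrix with positive definite Hermitian part can be written as $\m T^{*}\mathrm{diag}(e^{\ii\phi_k})\m T$, with $\m T$ invertible and $|\phi_k|<\pi/2$. The arguments of its eigenvalues are majorized by the phases $\phi_k$ \cite[Sec.~2]{Wang}.
\item A lattice of rank $r$ and determinant $D$ has a basis whose Euclidean lengths have product at most $r^rD$ \cite{LLS}.
\item Let $\mathcal H$ be a connected multigraph whose vertex set contains $\V$. There is a tree on $\V$ with positive integer capacities such that (a) the two sides of a tree edge are separated by a cut of $\mathcal H$ whose size is the capacity of that edge, and (b) two nodes are joined in $\mathcal H$ by as many edge-disjoint paths as the least capacity on their tree path \cite{GH}, \cite[Sec.~15.4]{Schrijver}.
\item In $\tilde O(1)$ CONGEST rounds one can, with high probability, remove at most half of the edges of an undirected $n$-node graph so that every remaining component has conductance at least $1/\log^{O(1)}n$ \cite{CS}.
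\end{enumerate}

\subsection{Two-Party Protocols}
Alice holds an input $\alpha$, Bob holds an input $\beta$, and both may use private and public coins. The \emph{transcript} $\Pi$ consists of the public coins and the messages, and it determines the output. For every value $\pi$ there are nonnegative functions with $\Pr(\Pi=\pi\mid\alpha,\beta)=a_\pi(\alpha)b_\pi(\beta)$. For random inputs, the \emph{information cost} is $I(\Pi;\alpha\mid\beta)+I(\Pi;\beta\mid\alpha)$, where $I$ denotes mutual information in nats \cite{BBCR}.

\section{Problem Statement}\label{sec:prob}
Node $i$ initially knows $n$, its label, the required accuracy and the $i$th row of $\m W$. In each synchronous round, one word may be sent along each edge. Local computation is free. Every node must output an estimate $\hat\gamma$ which, with probability at least $2/3$, has \emph{additive error} $|\hat\gamma-\gamma|\le\epsilon\Delta$ or, in the second version of the problem, \emph{relative error} $|\hat\gamma-\gamma|\le\epsilon\gamma$.

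\begin{assumption}\label{as:net}
The network is strongly connected, and its weights are integers bounded by a fixed power of $n$.
\end{assumption}
\begin{assumption}\label{as:two}
Every link carries one word per round in each direction.
\end{assumption}

Assumption~\ref{as:two} is the usual convention for directed problems in the CONGEST model. It is more generous than the setting of \cite{GPI}, where messages follow the edges. It thus restricts the upper bounds and strengthens the lower bound. In both settings, pipelined flooding makes $k$ words known to all nodes in $O(k+n)$ rounds, so $\gamma$ can be found exactly in $O(n^2)$ rounds.

\section{Subdivision Algorithm}\label{sec:alg}
Let $p(z)=\det(z\m I-\m L)/z$. An \emph{evaluation} is the exact computation of $|\det(z\m I-\m L)|^2$ at a point whose coordinates are dyadic rationals of $O(\log n)$ bits. Apart from $\Delta$, the algorithm sees the network through evaluations only. It is a version of Weyl's quadtree construction with a test of Graeffe type (see \cite{Pan}), in which only the leftmost squares are refined.

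Set $\ell=2\lceil\log_2n\rceil$ and $q=4\ell^2$. The \emph{test} with center $c\ne0$ and radius $h$ accepts if $p(c)=0$. Otherwise, it draws $\tau$ uniformly from the multiples of $n^{-4}$ in $[0,1)$ and considers
\begin{equation}\label{eq:J}
J_k=\sum_{j=1}^{q}\log\left|\frac{p\big(c+\rho_k\chi(j/q)\big)}{p(c)}\right|,\qquad\rho_k=he^{(k+\tau)/\ell},\qquad k\in\mathbb N_{\ell-1}.
\end{equation}
These sums are computed with each point rounded by at most $hn^{-8}$, and the test accepts if one of the results exceeds $1$. The full procedure is Algorithm~\ref{alg:sub}. The input $\gamma_0$ is a level below which relative accuracy is not required.

\begin{algorithm}[h]
\caption{Centralized estimation of the GAC from evaluations.}\label{alg:sub}
\begin{algorithmic}[1]
\STATE Inputs: $\Delta$, $\epsilon$, $\gamma_0$. Start with the square $[0,2\Delta]\times[-\Delta,\Delta]$ and $h\gets2\Delta$.
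\REPEAT
\STATE Split every square into four, and set $h\gets h/2$.
\STATE Keep the squares whose centers pass the test with radius $h$.
\STATE Let $\hat\gamma$ be the least real part of a kept center. Discard the squares whose centers have real part above $\hat\gamma+5h$.
\UNTIL{$8h\le\epsilon\max\{\hat\gamma,\gamma_0\}$}
\STATE Output: $\hat\gamma$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Proof of the Subdivision Algorithm}\label{sec:conv}

\begin{lemma}\label{lem:test}
With probability at least $1-2n^{-3}$, the test accepts if $p$ has a zero within distance $h$ of $c$, and rejects if $p$ has no zero within distance $4h$.
\end{lemma}
\begin{IEEEproof}
Assume $p(c)\neq0$. For an eigenvalue $\lambda$ of $\m L$, put $y_\lambda=\ell\log(|\lambda-c|/h)-\tau$. With the stated probability, every $y_\lambda$ is at distance at least $n^{-4}$ from the integers. The points in \eqref{eq:J} are then at distance at least $hn^{-5}$ from all eigenvalues, so rounding changes $J_k$ by $O(qn^{-2})$. Multiplying over the roots of unity gives
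\[
J_k=\sum_{\lambda\ne0}\log|1-x_\lambda|,\qquad x_\lambda=\Big(\frac{\rho_k}{\lambda-c}\Big)^q,\qquad|x_\lambda|=e^{4\ell(k-y_\lambda)} .
\]
Every term is at least $-4\log n$. It is at least $4\ell-1$ if $y_\lambda\le k-1$, and has modulus at most $2e^{-4\ell}$ if $y_\lambda\ge k+1$.

If no zero lies within distance $4h$, then $y_\lambda\ge\ell$ for all zeros, and $J_k=o(1)$ for all $k$. Suppose instead that a zero lies within distance $h$, and let $n_k$ count the zeros with $y_\lambda\le k$. Since $n_0\ge1$ and $n_\ell<2^{\ell/2}$, some odd $k<\ell$ has $n_{k+1}\le2n_{k-1}$. For this $k$, one has $J_k\ge n_{k-1}(4\ell-1-4\log n)-o(1)>2$.
\end{IEEEproof}

For relative error, the number of weakly damped oscillatory modes has to be bounded. The next auxiliary lemma is a rough counting form of the Dmitriev--Dynkin sector bound \cite{DD}. Its proof applies the approach of \cite{EF} to Obrechkoff's inequality to the spanning tree polynomial of \cite{MS}.

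\begin{lemma}\label{lem:count}
For a strongly connected network and $a>0$, at most $2an$ nonzero eigenvalues of $\m L$ satisfy $\Re\lambda\le a|\Im\lambda|$.
\end{lemma}
\begin{IEEEproof}
Assume $a\le1$. The matrix $\m M=\mathrm{diag}(\m w_1)\m L$ has zero row and column sums. Let $\m M'$ be $\m M$ without its last row and column. Then $\m M'+\m M'^{\T}$ is positive definite, being a reduced Laplacian of a connected undirected graph. Let $\m C$ be the matrix of $\m L$ on the invariant subspace $\m w_1^{\T}\m x=0$, in a real basis that is orthonormal with respect to $\mathrm{diag}(\m w_1)$. Both $\m C$ and $\m M'$ represent the form $\m x^{\T}\m M\m y$ modulo constant vectors, so they are congruent.

Let $\phi_k$ be the phases of $\m C$ and put $\psi_k=\pi/2-\phi_k\in(0,\pi)$. By (F1), the polynomial $R(t)=\det(\m M'+t\m M'^{\T})$ is a nonzero multiple of $\prod_k(1-te^{2\ii\psi_k})$. Since $\m M+t\m M^{\T}$ is a Laplacian, the matrix-tree theorem shows that $R$ has nonnegative coefficients. Therefore the $\psi_k$ are symmetric about $\pi/2$, and $|R(re^{-2\ii s})|\le R(r)$ for $r>0$ and $0\le s\le\pi$. Take logarithms and integrate, using
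\[
\int_0^1\log|1-re^{2\ii\psi}|\,\frac{dr}{r}=\pi|\psi|-\psi^2-\frac{\pi^2}{6},\qquad|\psi|\le\pi .
\]
This gives $\sum_k[\pi|s-\psi_k|-(s-\psi_k)^2]\le\sum_k[\pi\psi_k-\psi_k^2]$. As $\sum_k\psi_k=(n-1)\pi/2$, the inequality simplifies to
\[
\sum_k(s-\psi_k)_+\le\frac{(n-1)s^2}{2\pi}.
\]
By (F1) and convexity, it remains true with the numbers $\pi/2-\arg\lambda$, $\lambda\neq 0$, in place of the $\psi_k$. For $s=2a$, each eigenvalue with $0<\Re\lambda\le a\Im\lambda$ contributes at least $a$. There are thus at most $2an/\pi$ of them, and equally many conjugates.
\end{IEEEproof}

\begin{theorem}\label{th:central}
Let Assumption~\ref{as:net} hold, let $1/n\le\epsilon\le1$ and $n^{-O(1)}\le\gamma_0\le2\Delta$, and put $\Gamma=\max\{\gamma,\gamma_0\}$. With probability at least $1-1/(2n)$, Algorithm~\ref{alg:sub} returns $\hat\gamma$ with $|\hat\gamma-\gamma|\le\epsilon\Gamma$ after $O(\mathcal N\log^4n)$ evaluations, where
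\begin{equation}\label{eq:N}
\mathcal N=\min\Big\{\sqrt{n/\epsilon},\ \epsilon^{-1}\sqrt{\Delta/\Gamma}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Suppose that no test fails, and fix an eigenvalue $\lambda^*$ with real part $\gamma$. Every kept center is within $4h$ of a zero of $p$, so $\hat\gamma\ge\gamma-4h$. A square containing $\lambda^*$ passes the test. Its center has real part at most $\gamma+h/2<\hat\gamma+5h$, so it is not discarded. By induction such a square is always present, and $\gamma-4h\le\hat\gamma\le\gamma+h/2$.

Let $\hat\Gamma=\max\{\hat\gamma,\gamma_0\}$, so that $|\hat\Gamma-\Gamma|\le4h$. At termination $4h\le\hat\Gamma/2$, hence $\hat\Gamma\le2\Gamma$, and the error is at most $4h\le\epsilon\Gamma$. The stopping condition holds as soon as $h\le\epsilon\Gamma/12$. Thus $h\ge\epsilon\Gamma/24$ throughout, and there are $O(\log n)$ iterations.

The squares surviving an iteration occupy at most six columns, and each has its center within $4h$ of a nonzero eigenvalue with real part at most $x=\gamma+10h$. By \eqref{eq:gersh}, their number is $O(1+\sqrt{\Delta x}/h)=O(\epsilon^{-1}\sqrt{\Delta/\Gamma})$. For the other bound, put $y=\sqrt{nhx}$. The eigenvalues with $|\Im\lambda|\le y$ account for $O(1+y/h)$ squares. By Lemma~\ref{lem:count} there are at most $2nx/y$ others, each accounting for $O(1)$ squares. The total is $O(\sqrt{nx/h})=O(\sqrt{n/\epsilon})$.

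Hence $O(\mathcal N\log n)=O(n\log n)$ tests are made, each with $O(\log^3n)$ evaluations. Lemma~\ref{lem:test} and a union bound complete the proof.
\end{IEEEproof}

\section{Distributed Implementation}\label{sec:dist}
It remains to carry out one evaluation in $\tilde O(n)$ rounds. For $z=(a_1+\ii a_2)/D$ with integers $a_1,a_2,D$ of $O(\log n)$ bits, the integer matrix
\[
\m Z=(a_1\m I-D\m L)\otimes\m I_2+a_2\,\m I\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix}
\]
has determinant $D^{2n}|\det(z\m I-\m L)|^2$. Each node owns two rows, which it knows, and two columns. The idea is that a part of the network with few outgoing links has a proportionally short description.

For $S\subseteq\V$, let $b(S)$ be the number of links leaving $S$. A column is \emph{interior} to $S$ if its owner lies in $S$ and has no link leaving $S$. Let $\omega_S$ be the exterior product of the $2|S|$ rows owned by $S$, and let $\sigma_S$ be the sum of those of its terms, in the standard basis, that contain every interior column. The \emph{summary} of $S$ consists of $\sigma_S$, the set $S$ and the list of links leaving $S$. The summary of $\V$ gives $\det\m Z$.

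\begin{lemma}\label{lem:summary}
The summaries of disjoint sets determine the summary of their union. The summary of a nonempty proper subset $S$ can be written in $O(b(S)|S|)$ words.
\end{lemma}
\begin{IEEEproof}
For disjoint $S,S'$, the links leaving $S\cup S'$ form the symmetric difference of the two lists. Also $\omega_{S\cup S'}=\omega_S\wedge\omega_{S'}$, the order being immaterial since all degrees are even. The rows of each set vanish on the interior columns of the other. Hence $\sigma_{S\cup S'}$ consists of the terms of $\sigma_S\wedge\sigma_{S'}$ that contain all interior columns of the union.

Now let $S$ have $k$ interior columns, put $r=2|S|-k$, and assume $\sigma_S\ne0$. Unimodular row operations produce $r$ rows $\m v_1,\dots,\m v_r$ that vanish on the interior columns. These rows are supported on the at most $4b(S)$ columns owned by endpoints of links leaving $S$. Then $\sigma_S=t\,\m e\wedge\m v_1\wedge\dots\wedge\m v_r$, where $t$ is a nonzero integer and $\m e$ is the product of the interior unit vectors. By Hadamard's inequality,
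\[
|t|\,\|\m v_1\wedge\dots\wedge\m v_r\|\le\|\omega_S\|\le n^{O(|S|)} .
\]
By (F2), the $\m v_i$ can be replaced by a basis of the same lattice with $\sum_i\log\|\m v_i\|=O(|S|\log n)$. Writing down $t$ and this basis takes $O(b(S)|S|\log n)$ bits.
\end{IEEEproof}

The summaries are routed along a publicly known model of the network. The next lemma combines two standard devices, random delays \cite{LMR} and routing by random walks \cite{GKS}.

\begin{lemma}\label{lem:route}
Under Assumptions~\ref{as:net} and~\ref{as:two}, in $\tilde O(n)$ rounds and with high probability, all nodes learn a connected multigraph $\mathcal H$, whose vertex set contains $\V$, such that
\begin{enumerate}[i)]
\item every cut of $\mathcal H$ separating $S$ from $\V\setminus S$ has at least $b(S)$ edges, and
\item polynomially many words, with publicly known simple paths in $\mathcal H$ between nodes of $\V$ and at most $c$ words per edge, can be delivered in $\tilde O(c+n)$ rounds with high probability.
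\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Apply (F4) to the links, then to the removed links, and so on. This partitions the links into \emph{clusters} of conductance at least $1/\log^{O(1)}n$, with each node in $O(\log n)$ clusters. Each cluster is named by its stage and its least node, and every node floods its clusters and its degrees in them. The graph $\mathcal H$ has an additional vertex for each cluster, joined to each member $x$ by $\deg(x)$ parallel edges, where the degree is taken in the cluster. The links correspond to edge-disjoint paths of length two in $\mathcal H$, which proves i).

In ii), each path consists of at most $n$ hops, each across one cluster. Delay every word by a uniform number of phases in $\mathbb N_c$, and then let it make one hop per phase. By Chernoff's bound, some choice of delays puts $O(\log n)$ words on each edge of $\mathcal H$ in each phase, and all nodes compute the same such choice. It therefore suffices to deliver words inside a cluster in $\tilde O(1)$ rounds, given that each $x$ sends and receives $O(\deg(x)\log n)$ of them.

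After $t_0=\tilde O(1)$ steps, the lazy random walk in the cluster is within a factor $1\pm\frac12$ of its stationary law at every node. As a one-time preparation, each node $y$ launches $n^{10}$ independent walks of length $t_0$. Only the number of walks per origin, link and step is transmitted and stored, which takes $O(nt_0)$ rounds. By Hoeffding's bound, all these counts, divided by $n^{10}$, are within $n^{-4}$ of their means with high probability, and so are the final counts at the nodes.

A word for $y$ first walks at random for $t_0$ steps. It then walks back to $y$, choosing each predecessor in proportion to the stored counts of $y$. Its law after the first part is at most six times the empirical law of the endpoints of the walks from $y$. So its chance of crossing a given link at a given backward step is at most six times the corresponding empirical frequency. Since the degrees form a stationary measure, the expected load of a link is $O(\log n)$ at every step of either part. The words move independently, and Chernoff's bound gives the same bound with high probability.
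\end{IEEEproof}

Every node computes the same rooted tree from (F3) for $\mathcal H$. Each nonleaf is joined by a \emph{heavy} edge to one child with a largest subtree, and the other edges are \emph{light} \cite{ST}. The heavy edges split $\V$ into paths. The \emph{depth} of a path is the number of light edges above it, which is at most $\log_2n$. A \emph{$j$-segment} is a maximal piece of a heavy path with all capacities at least $2^j$. Its \emph{territory} consists of its nodes and the subtrees that hang from them by light edges. Capacities are below $n$, so the $\lceil\log_2n\rceil$-segments are single nodes, while the $0$-segments are whole paths. The summaries are merged as in Algorithm~\ref{alg:det}.

\begin{algorithm}[h]
\caption{Distributed computation of one evaluation.}\label{alg:det}
\begin{algorithmic}[1]
\STATE The root floods $z$, and each node forms its own summary.
\FOR{each depth in decreasing order, on all heavy paths of that depth in parallel}
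\FOR{$j=\lceil\log_2n\rceil-1,\dots,0$}
\STATE In each $j$-segment, the top node of every $(j+1)$-segment except the first sends the summary of its territory to the top node of the $j$-segment, which merges them with its own.\label{ln:seg}
\ENDFOR
\STATE The top node of the path sends its summary to its parent, if any, which merges it with its own.\label{ln:up}
\ENDFOR
\STATE Output: the root reads $\det\m Z$ from the summary of $\V$.
\end{algorithmic}
\end{algorithm}

\section{Round Complexity of the Distributed Algorithm}\label{sec:rounds}

\begin{theorem}\label{th:upper}
Under the hypotheses of Theorem~\ref{th:central} and Assumption~\ref{as:two}, with probability at least $1-1/n$ all nodes obtain an estimate with error at most $\epsilon\Gamma$ in $\tilde O(n\mathcal N)$ rounds. In particular, additive error $\epsilon\Delta$ is attained in $\tilde O(n/\epsilon)$ rounds. For each fixed $c>0$, relative error $\epsilon$ is attained in $\tilde O(n^{3/2}/\sqrt\epsilon)$ rounds on networks with $\gamma\ge n^{-c}$.
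\end{theorem}
\begin{IEEEproof}
Algorithm~\ref{alg:det} is correct by Lemma~\ref{lem:summary}. A territory $S$ whose summary is sent in line~\ref{ln:seg} is attached to the rest of the tree by at most two edges, each of capacity below $2^{j+1}$. By (F3) and Lemma~\ref{lem:route}, $b(S)<2^{j+2}$. Its summary can therefore be padded to a publicly known length of $O(2^j|S|)$ words. Sender and receiver lie in one $j$-segment, so they are joined by $2^j$ edge-disjoint paths of $\mathcal H$. Splitting the summary evenly puts $O(|S|)$ words on any edge. The same holds in line~\ref{ln:up}, with the capacity of the light edge in place of $2^j$.

Territories handled simultaneously are disjoint, so each edge of $\mathcal H$ carries $O(n)$ words per step. By Lemma~\ref{lem:route}, each of the $O(\log^2n)$ steps takes $\tilde O(n)$ rounds. The root learns $\Delta$ in $O(n)$ rounds, runs Algorithm~\ref{alg:sub} and floods the result. The first claim now follows from Theorem~\ref{th:central}. For additive error, take $\gamma_0=2\Delta$ and halve $\epsilon$ (or flood $\m W$ if $\epsilon<2/n$). For relative error, take $\gamma_0=n^{-c}$.
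\end{IEEEproof}

\section{Lower Bound for Randomized Algorithms}\label{sec:lower}
In this section, $g$ and $K\ge2$ are integers, $g$ is sufficiently large, and
\begin{equation}\label{eq:par}
G=2^g,\qquad M=G^8,\qquad d=64(K+1)g,\qquad P=2^d,\qquad\text{subject to }d^4\le G .
\end{equation}

\subsection{A Single Instance}
Let $\alpha=(x,u)$ and $\beta=(y,v)$ range over $\mathbb N_{G^7}\times\mathbb Z_P$. For $s\in\{0,1\}$, the law $\mu_s$ is obtained by drawing $x,y\in\mathbb N_{G^7}$, $u\in\mathbb Z_P$ and $\nu\in\mathbb N_{G^8}$ uniformly and independently, and defining $v$ by
\begin{equation}\label{eq:cell}
xy+u+v\equiv\nu+sG^9\pmod P .
\end{equation}
Under either law, each of $\alpha$ and $\beta$ is uniform.

\begin{lemma}\label{lem:cell}
A protocol that outputs $s$ with probability at least $0.65$ under $\mu_s$, for both values of $s$, has information cost $\Omega(g)$ under $\mu_0$.
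\end{lemma}
\begin{IEEEproof}
Let $\|\cdot\|$ be the $L^2$ norm for the uniform law. It is first shown that all real functions $a,b$ satisfy
\begin{equation}\label{eq:disc}
\big|\E_{\mu_0}a(\alpha)b(\beta)-\E_{\mu_1}a(\alpha)b(\beta)\big|\le\frac7G\|a\|\,\|b\| .
\end{equation}
Expand $a=\sum_\xi a_\xi(x)\chi(\xi u)$ and $b=\sum_\xi b_\xi(y)\chi(\xi v)$ over the multiples $\xi$ of $1/P$ in $(-\frac12,\frac12]$. Averaging over $u$ gives
\[
\E_{\mu_s}ab=\sum_\xi\chi(\xi sG^9)\;\E\chi(\xi\nu)\;\E\big[a_\xi(x)b_\xi(y)\chi(-\xi xy)\big].
\]
Let $\kappa_\xi\le1$ be the spectral norm of the matrix $G^{-7}[\chi(-\xi xy)]_{x,y}$. By Parseval's identity and the Cauchy--Schwarz inequality, it suffices to bound $|1-\chi(\xi G^9)|\,|\E\chi(\xi\nu)|\,\kappa_\xi$ by $7/G$. If $|\xi|\le G^{-10}$, the first factor is at most $2\pi/G$. If $|\xi|\ge G^{-7}/2$, the second is at most $1/(2G^8|\xi|)\le1/G$. In the remaining range, $|\sum_y\chi(\xi hy)|\le1/(2|\xi h|)$ for $0<|h|<G^7$. The row sums of the Gram matrix then give $\kappa_\xi^2\le G^{-7}+G^{-4}(1+7\log G)\le G^{-2}$. This proves \eqref{eq:disc}.

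Write $\Pr_s$ for probabilities under $\mu_s$. Fix a transcript $\pi$, and put $a=a_\pi$, $b=b_\pi$, $\bar a(\beta)=\E_{\mu_0}[a\mid\beta]$ and $\bar b(\alpha)=\E_{\mu_0}[b\mid\alpha]$. Then $\Pr_0(\pi)=\E a\bar b=\E b\bar a$. Define $\varphi(\alpha)=a/\bar b$ where $a\bar b>0$, and $\psi(\beta)=b/\bar a$ where $b\bar a>0$. The information cost is
\[
I_0=\E\log(a/\bar a)+\E\log(b/\bar b)=\E\log(\varphi\psi),
\]
where these expectations are over $(\alpha,\beta,\Pi)$ under $\mu_0$. The ratios $\bar a/a$ and $\bar b/b$ have mean at most one, so the negative part of $\log(\varphi\psi)$ has mean at most two. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr\nolimits_0(\varphi\psi>G)\le(I_0+2)/\log G .
\end{equation}

For $k\in\mathbb Z$, let $a_k$ be the restriction of $a$ to $\{2^k\le\varphi<2^{k+1}\}$, and let $b_k$ be the restriction of $b$ to $\{\psi\le2^{-k}G\}$. The products of these pairs of sets are disjoint and cover $\{\varphi\psi\le G\}$. Moreover,
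\[
\sum_k2^{-k}\|a_k\|^2\le2\,\E a\bar b,\qquad\sum_k2^k\|b_k\|^2\le2G\,\E b\bar a .
\]
Hence $\sum_k\|a_k\|\|b_k\|\le2\sqrt G\Pr_0(\pi)$, and \eqref{eq:disc} yields
\[
\Pr\nolimits_1(\pi)\ge\sum_k\E_{\mu_1}a_kb_k\ge\Pr\nolimits_0(\pi,\ \varphi\psi\le G)-14G^{-1/2}\Pr\nolimits_0(\pi).
\]
Summing over the transcripts with output $0$ and using \eqref{eq:markov} gives $0.35\ge0.65-(I_0+2)/\log G-14G^{-1/2}$. Thus $I_0=\Omega(g)$.
\end{IEEEproof}

\subsection{Packing Many Instances Into One Product}
In the \emph{polynomial problem}, Alice holds $X,U\in\mathbb Z[\zeta]$ and Bob holds $Y,V\in\mathbb Z[\zeta]$. The degrees of $X,Y$ are at most $d$, those of $U,V$ are at most $2d$, and all coefficients have modulus below $2^d$. Put $F=XY+U+V$ and $\theta=\lceil g/3\rceil+8g(K+5)\le d$. The players must distinguish between
\begin{itemize}
\item \emph{scenario $0$:} $|F|\le2^\theta$ on the unit circle, and
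\item \emph{scenario $1$:} $|F(\zeta)|\ge2^{\theta+g/2}$ at some point of the unit circle with $\Re\zeta\ge0$.
\end{itemize}

\begin{lemma}\label{lem:poly}
A protocol that solves the polynomial problem with error probability at most $1/3$ exchanges $\Omega(K^2g)$ bits.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: frequency windows.} For $j\in\mathbb N_K$, let $\zeta_j=e^{\ii\pi j/(2K+2)}$. The $2K$ points $\zeta_j^{\pm1}$ have mutual distances at least $1/(K+1)$. Let $D(\zeta)$ be the average of $1,\zeta,\dots,\zeta^{8K+7}$. On the unit circle $|D|\le1$, and $|D(\zeta)|\le\frac12$ if $|\zeta-1|\ge1/(2K+2)$. The polynomial
\[
M^2\big[D(\zeta/\zeta_j)^{8g}+D(\zeta\zeta_j)^{8g}\big]
\]
has real coefficients and degree below $d$. Round its coefficients to integers, and call the result $\phi_j$. Rounding changes the values on the circle by less than $M$. Hence, at every point of the circle, all $|\phi_j|$ are at most $2M^2$, and all but at most one are at most $3M$. Also $|\phi_j(\zeta_j)|\ge M^2/2$.

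\emph{Step 2: a triangular family.} Index $K^2$ instances by the pairs $k=(t,j)\in\mathbb N_K^2$, in lexicographic order, and put $e_k=M^{K-t}\phi_j$ and $f_k=M^t\phi_j$. Then
\begin{equation}\label{eq:tri}
e_kf_k=M^K\phi_j^2,\qquad|e_kf_l|\le6M^{K+3}\text{ on the circle whenever }k>l .
\end{equation}
The products with $k<l$ may be huge, and they will be cancelled.

Give Alice $\alpha_k=(x_k,u_k)$ and Bob $\beta_k=(y_k,v_k)$, drawn independently for each $k$ from $\mu_{s_k}$, where at most one $s_k$ equals $1$. Give them also polynomials $Z$ and $Z'$ over $\mathbb Z_P$, respectively, where $Z$ is uniform of degree at most $2d$, independent of the rest, and
\begin{equation}\label{eq:share}
Z+Z'\equiv-\sum_{k<l}x_ky_le_kf_l\pmod P .
\end{equation}
The players form
\[
X=\sum_kx_ke_k,\quad Y=\sum_ky_kf_k,\quad U\equiv Z+\sum_ku_ke_kf_k,\quad V\equiv Z'+\sum_kv_ke_kf_k,
\]
taking the coefficients of $U$ in $[0,P)$ and those of $V$ in $(-P,0]$. By \eqref{eq:cell} and \eqref{eq:share}, $F$ is congruent modulo $P$ to
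\[
F^*=\sum_k(\nu_k+s_kG^9)e_kf_k+\sum_{k>l}x_ky_le_kf_l .
\]
If all $s_k=0$, then Step~1, \eqref{eq:tri} and $K^4\le G$ give, on the circle,
\[
|F^*|\le5KM^{K+5}+6K^4G^{14}M^{K+3}\le6KM^{K+5}\le2^\theta .
\]
If $s_{(t,j)}=1$, then $|F^*(\zeta_j)|\ge GM^{K+5}/4-2^\theta\ge2^{\theta+g/2}$.

On the circle, $|X|,|Y|\le M^{K+3}$ and $|F^*-XY|\le2M^{2K+6}$, and the same bounds hold for the coefficients. Since $U$ is uniform and independent of $F^*-XY$, the integer identity $F=F^*$ fails with probability at most $2(2d+1)M^{2K+6}/P<0.01$. A protocol for the polynomial problem thus finds $\max_ks_k$ with probability at least $0.65$.

\emph{Step 3: the shares can be produced without communication.} Let the protocol exchange at most $C$ bits. Fix an index $i$. Given a single instance $(\alpha_i,\beta_i)$ with law $\mu_s$, the players complete it as follows. With public coins they draw $R=(\alpha_{<i},\beta_{>i},Z_0)$ uniformly, where $Z_0$ is a polynomial over $\mathbb Z_P$ of degree at most $2d$. With private coins, and according to $\mu_0$, Alice draws $\alpha_{>i}$ given $\beta_{>i}$ and Bob draws $\beta_{<i}$ given $\alpha_{<i}$. They set
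\begin{equation}\label{eq:split}
Z=Z_0-\sum_{i\le k<l}x_ky_le_kf_l,\qquad Z'=-Z_0-\sum_{k<i,\;k<l}x_ky_le_kf_l .
\end{equation}
Alice can compute $Z$ because every $y_l$ in her sum is public, and Bob can compute $Z'$ because every $x_k$ in his sum is public. The resulting inputs have exactly the law of Step~2, with $s_i=s$ and all other $s_k=0$. By Lemma~\ref{lem:cell}, for $s=0$,
\begin{equation}\label{eq:one}
I(\Pi;\alpha_i\mid\beta_i,R)+I(\Pi;\beta_i\mid\alpha_i,R)=\Omega(g).
\end{equation}

Write $\alpha,\beta$ for the full lists. Given $(\beta_i,R)$, the variables $\beta_{<i}$ and $\alpha_i$ are independent, so conditioning also on $\beta_{<i}$ cannot decrease the first term. Given $(\alpha_{<i},\beta)$, the variables $Z_0$ and $Z'$ determine each other by \eqref{eq:split}. The first term is therefore at most $I(\Pi;\alpha_i\mid\alpha_{<i},\beta,Z')$. In the same way, the second is at most $I(\Pi;\beta_i\mid\beta_{>i},\alpha,Z)$. For $s=0$, the joint law of $(\alpha,\beta,Z,Z',\Pi)$ does not depend on $i$. Summing \eqref{eq:one} over $i$ and using the chain rule gives
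\[
\Omega(K^2g)\le I(\Pi;\alpha\mid\beta,Z')+I(\Pi;\beta\mid\alpha,Z)\le2C,
\]
where the last step uses that the public coins of the protocol are independent of its inputs.
\end{IEEEproof}

\subsection{Realization by a Network}
The polynomial problem is first turned into an eigenvalue problem for a signed matrix $\m A$. Here an \emph{arc} $x\to y$ of weight $a$ means that the $(x,y)$ entry is $a$. Substitute $\zeta=2w-1$, so that $z=1/w$ satisfies $\Re z\ge1$ exactly when $|\zeta|\le1$. Define the filter
\[
E=\sum_{k=d}^{2d}\binom{2d}{k}w^{2k}\big(-(1-w)^2\big)^{2d-k}.
\]
It is divisible by $w^{2d}$ and has degree at most $4d$. For $|\zeta|=1$ and $\eta=(1+\Re\zeta)/2$, one has $w^2=\zeta\eta$ and $-(1-w)^2=\zeta(1-\eta)$. Thus $|E|$ is the probability of at least $d$ successes in $2d$ trials with success probability $\eta$. In particular, $|E|\le1$ on the circle and $|E|\ge\frac12$ on its right half. Put
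\[
T_{12}=2^{-\theta-1}\zeta^{11d}EX,\quad T_{11}=2^{-\theta-1}\zeta^{11d}E^2U,\quad T_{21}=EY,\quad T'_{11}=2^{-\theta-1}\zeta^{11d}E^2V .
\]
Alice knows the first two polynomials and Bob knows the last two. For an absolute integer constant $c_1$, each has the form $\sum_{t=2d}^{21d}a_tw^t$ with $2^{c_1d}a_t\in\mathbb Z$ and $|a_t|\le2^{c_1d}$. Let $B=2^{2c_1+2}$, and let $d'\in[d,2d)$ be a power of two. Then $d'B^{d/2}a_t=\sum_{j=0}^{d-1}a_{tj}B^j$ with integer digits $|a_{tj}|<B$.

Take two \emph{terminals} $1$ and $2$. For each of the four polynomials, build a \emph{gadget} leading from the terminal named by its first subscript to the one named by its second. The gadget consists of
\begin{enumerate}[i)]
\item a chain from the first terminal through nodes $p_1,\dots,p_{21d}$, with weights $1$;
\item a chain $q_{d-1}\to\dots\to q_0$ with weights $B$, continued by $d/2$ arcs of weight $1/B$ and one last arc of weight $1$ into the second terminal;
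\item an arc $p_i\to q_j$ of weight $a_{tj}/d'$ for every $t$ and $j$, where $i=t-j-d/2-2\ge1$.
\end{enumerate}
The path through the arc in iii) has length $t$ and weight $a_{tj}B^{j-d/2}/d'$, so the paths of length $t$ have total weight $a_t$. Let $\m A$ be the matrix of all these arcs. Its absolute row sums are at most $B$.

\begin{lemma}\label{lem:signed}
In scenario $0$, every eigenvalue of $\m A$ has real part below $1$. In scenario $1$, some eigenvalue has real part at least $1+g/(400d)$.
\end{lemma}
\begin{IEEEproof}
Without the terminals the graph of $\m A$ is acyclic. The Schur complement on the terminals therefore gives
\[
\det(\m I-w\m A)=1-T_{11}-T'_{11}-T_{12}T_{21}=1-\Phi(\zeta),\qquad\Phi=2^{-\theta-1}\zeta^{11d}E^2F .
\]
In scenario $0$, $|\Phi|\le\frac12$ on the unit circle and hence on the unit disk. So no eigenvalue has $\Re z\ge1$.

In scenario $1$, $|\Phi|\ge2^{g/2}/8$ somewhere on the circle. Write $\Phi=\sum_{k=11d}^{21d}\Phi_k\zeta^k$. Let $\varrho_1,\varrho_2,\dots$ be the at most $21d$ zeros of $1-\Phi$, and let $r$ be their least modulus. Since $\Phi^2$ is divisible by $\zeta^{22d}$, comparing coefficients in $\log(1-\Phi)=\sum_i\log(1-\zeta/\varrho_i)$ gives $\Phi_k=k^{-1}\sum_i\varrho_i^{-k}$. Consequently,
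\[
2^{g/2}/8\le\sum_k|\Phi_k|\le22d\max\{1,r^{-21d}\}.
\]
As $d\le2^{g/4}$ and $g$ is large, $r\le2^{-g/(105d)}$. A zero $\varrho$ of modulus $r$ gives the eigenvalue $z=2/(1+\varrho)$, and $\Re z\ge2/(1+r)\ge1+g/(400d)$.
\end{IEEEproof}

\begin{theorem}\label{th:lower}
There are constants $\epsilon_0,c_0>0$ with the following property for all large $n$ and $(\log n)/n\le\epsilon\le\epsilon_0$. Every randomized algorithm that sends at most $b$ bits per round in each direction of each link, and estimates the GAC with additive error $\epsilon\Delta$ or relative error $\epsilon$ with probability at least $2/3$, needs
\[
\Omega\big(n/(\epsilon b)\big)
\]
rounds in the worst case. This holds even for strongly connected $n$-node networks with integer weights of size $O(n)$, with $\gamma\ge c_0\Delta$, and with any two nodes at most three links apart.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: removing the signs.} A nonnegative matrix $\m N_0$ is built from the usual double cover of a signed graph (see \cite{BL}). It has two indices $x^{+},x^{-}$ for each index $x$ of $\m A$, and one more index $o$. For signs $\sigma,\sigma'$, its arcs are as follows, with parallel weights added.
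\begin{enumerate}[i)]
\item If $y$ is not a terminal, $x^\sigma\to y^{\sigma\,\mathrm{sgn}A_{xy}}$ has weight $|A_{xy}|$.
\item In each gadget, $p_1^\sigma\to q_{d-1}^{\sigma'}$ has weight $1$.
\item Every index, including $o$, has an arc to $o$ that brings its total weight in i)--iii) to $B+3$. This arc has weight at least $1$.
\item If $y$ is a terminal, $x^\sigma\to y^{\sigma'}$ has weight $1+\sigma\sigma'A_{xy}/2\geq\frac12$, and $o\to y^{\sigma'}$ has weight $1$.
\end{enumerate}
All row sums equal $B+7$. On vectors that are odd under the exchange of signs, $\m N_0$ acts as $\m A$. On even vectors, the arcs in iv) contribute a constant vector, while the other arcs form an acyclic graph apart from the loop at $o$. The action on even vectors modulo constants is therefore nilpotent. So the spectrum of $\m N_0$ consists of that of $\m A$, the eigenvalue $B+7$, and zeros.

\emph{Step 2: making the cut small.} Give Alice her two gadgets and the five \emph{shared} indices $1^\pm,2^\pm,o$. Give Bob his two gadgets and a new copy of each shared index. In the rows of Bob's gadgets, move the entries of the shared columns to the copies, and call the resulting rectangular matrix $\m N'$. Then give each copy the same row as its original. The square matrix obtained is $\m N=\m J\m N'$, where $\m J$ duplicates the shared coordinates. Since $\m N'\m J=\m N_0$, the matrices $\m N$ and $\m N_0$ have the same nonzero eigenvalues.

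Only the rows of the shared indices and their copies have entries across the cut. Each of these rows has at most eight nonzero entries, all independent of the inputs. Every index has arcs to all five shared indices or to their copies, and every index can be reached from the terminals, by i) and ii) for the gadgets and through Bob's gadgets for the copies. Hence $\m N$ is irreducible, and any two indices are at most three links apart. The order of $\m N$ is at most $c_2d$ for a constant $c_2\ge 1$. It can be raised to any larger value by lengthening one chain $p_1,p_2,\dots$ and, for parity, redirecting one of Bob's rows to a second copy of $o$.

\emph{Step 3: the network.} Let $\m W$ be the off-diagonal part of $Bd'\m N$. Its entries are integers of size $O(d)$, and $\m L=Bd'((B+7)\m I-\m N)$. Thus $\Delta\le(B+7)Bd'$. The spectral radius of $\m A$ is at most $B$, so $\gamma\ge7Bd'\ge c_0\Delta$ with $c_0=7/(B+7)$. By Lemma~\ref{lem:signed},
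\begin{equation}\label{eq:gap}
\frac{\gamma}{Bd'}>B+6\ \text{ in scenario }0,\qquad\frac{\gamma}{Bd'}\le B+6-\frac{g}{400d}\ \text{ in scenario }1 .
\end{equation}

\emph{Step 4: simulation.} Choose $g=\lceil1600(B+7)\epsilon n\rceil$, and let $K$ be the largest integer with $c_2d\le n$. For small $\epsilon_0$ one has $K\ge2$ and $K=\Theta(1/\epsilon)$, and \eqref{eq:par} holds because $\epsilon n\ge\log n$. By \eqref{eq:gersh}, either kind of estimate has error at most $2\epsilon\Delta$, which is enough to separate the two cases in \eqref{eq:gap}. Each player knows the initial data of the nodes on his or her side, so a round can be simulated with $O(b)$ bits. By Lemma~\ref{lem:poly}, the simulation needs $\Omega(K^2g)=\Omega(n/\epsilon)$ bits in total.
\end{IEEEproof}

\begin{remark}
In \cite{GPI}, each node is told its entry of the unit left eigenvector $\m w_1$ and the sum of all entries. For $\epsilon\le1/\log^2n$, Theorem~\ref{th:lower} remains valid with this information. Each player eliminates his or her gadget nodes from $\m w_1^{\T}\m L=0$, and they exchange the resulting Schur complements, which have $O(1)$ rational entries of $O(n\log n)$ bits. Each then knows his or her part of $\m w_1$ up to a common scale, and they exchange their sums and sums of squares. The cost is $O(n\log n)=o(n/\epsilon)$ bits. The other spectral hypothesis of \cite{GPI}, a simple dominant eigenvalue, is not imposed here.
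\end{remark}

Theorems~\ref{th:upper} and~\ref{th:lower}, together with flooding and the fact that smaller $\epsilon$ is no easier, give the following.

\begin{corollary}
Consider randomized algorithms for networks satisfying Assumption~\ref{as:net}.
\begin{enumerate}[i)]
\item For $\epsilon\le(\log n)/n$, additive error $\epsilon\Delta$ and relative error $\epsilon$ both have round complexity $\tilde\Theta(n^2)$, with or without Assumption~\ref{as:two}.
\item Under Assumption~\ref{as:two}, additive error $\epsilon\Delta$ has round complexity $\tilde\Theta(\min\{n/\epsilon,n^2\})$ for all $0<\epsilon\le\epsilon_0$.
\item Under Assumption~\ref{as:two}, and for fixed $a,c>0$, relative error $n^{-a}$ can be attained in $n^{2-\Omega(1)}$ rounds on all networks with $\gamma\ge n^{-c}$ if and only if $a<1$.
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:concl}
Short messages alone do not make connectivity estimation scalable in the worst case. For strongly connected networks with polynomially bounded integer weights, accuracy $1/n$ already costs nearly as many rounds as learning the whole network, even with randomization. With two-way communication, the trade-off between additive accuracy and rounds is determined up to logarithmic factors. The bounds concern the worst case, their constants are large, and they do not conflict with the good behavior of power iteration on random networks reported in \cite{GPI}. Two questions remain open. For relative error on networks with $n^{-O(1)}\le\gamma\ll\Delta$, there is a gap between $n/\epsilon$ and $n^{3/2}/\sqrt\epsilon$. It is also not shown here whether the upper bounds can be attained when messages must follow the direction of the edges.

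\end{document}
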